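# Network disturbance decoupling with feedback loops: an exact worst-case criterion for monotone subsystems, with application to engineered genetic circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsystems that are wired together by design often also interact through a shared environment. Qian and Del Vecchio gave conditions for decoupling a network of monotone subsystems from such unintended interactions. They require the prescribed wiring to have no feedback loop, and the unintended interactions to be static and cooperative. We remove these three restrictions. We consider monotone subsystems with monotone outputs, and bounded trajectories whose references settle in a given box. In this setting we compute exactly the worst asymptotic output error over all networks that have given static gains, up to an arbitrarily small tolerance. The formula gives a necessary and sufficient condition for decoupling in this worst-case sense, as well as explicit small-gain conditions that allow feedback loops. Sufficiency extends to uniformly bounded two-timescale subsystems with monotone reduced dynamics. For genetic circuits with fast small-RNA controllers, we obtain a single spectral radius condition valid for any topology.

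## I. Introduction

The components of an engineered network seldom interact only through the connections that the designer has prescribed. Genes in a cell, for example, draw on a common pool of ribosomes, so that expressing one gene slows the expression of the others. A local controller can protect a component from a constant disturbance [3]. In a network, however, one controller's effort becomes another's disturbance, and local protection may fail.

Qian and Del Vecchio studied this problem for static subsystems in [2] and for dynamic subsystems in [1]. They call the desired property *network disturbance decoupling* (NDD). The main theorem of [1] is a sufficient condition for NDD. It requires an acyclic prescribed interaction map and a static, cooperative unintended interaction map, and it tunes the local controllers one after another. Feedback loops, dynamic unintended interactions and multistability are left open there. More recently, Narter et al. [10] used invariant sets to constrain the equilibria of circuits with feedback. Their results concern steady-state specifications rather than the decoupling of trajectories.

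Here, we treat interaction maps of any topology and sign pattern. The general results concern monotone subsystems with monotone outputs, and bounded trajectories whose references settle in a given box.

- Theorem 1 gives the exact worst-case error over all networks with given static gains, up to an arbitrarily small tolerance. This class includes delayed and dynamic interactions.
- Theorem 2 gives explicit small-gain conditions for NDD with feedback loops. It contains the main theorem of [1], once three hypotheses used in the proof of that theorem are made explicit (Remark 2). Theorem 3 extends sufficiency to two-timescale subsystems.
- Propositions 1 and 2 give a spectral radius condition for the genetic circuits of [1]. For acyclic circuits with suitably ordered tuning, it covers every load below the physical capacity of the ribosome pool. For the reduced model, its local form covers multistable circuits and is sharp in the worst case at nondegenerate operating points.

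Our upper bounds use the limit-box argument of monotone small-gain theory [4], [5], which [1] also uses and which is related to the nested boxes of asynchronous iteration [7]. The matrix estimates are of the usual network small-gain type [9]. Necessity of small-gain conditions has been studied for cyclic delay systems [6] and for linear systems with structured uncertainty [8]. Our lower bound builds a periodic orbit from time-invariant monotone filters. It borrows Smale's observation [11] that monotonicity places no constraint on an unordered set.

Section II presents the motivating example and Section III formulates the problem. Sections IV and V treat monotone and two-timescale subsystems. Section VI returns to the example.

## II. Motivating example

We use the model of [1], [3]. Gene $i$ has mRNA $m_i$, a regulating small RNA (sRNA) $s_i$, and protein $p_i$:

$$
\begin{aligned}
\nu\dot m_i&=(\hat r_i-\lambda_i m_is_i)/\varepsilon_i-\delta m_i,\\
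\nu\dot s_i&=(\beta_ip_i-\lambda_i m_is_i)/\varepsilon_i-\delta s_i,\\
\dot p_i&=\frac{\alpha_id_i}{1+d_i+w_i}-\delta p_i,\qquad d_i=\frac{m_i}{\kappa_i},\quad w_i=\sum_{j\ne i}d_j .
\end{aligned}\tag{1}
$$

All parameters are positive. The feedback gain is $1/\varepsilon_i$, and $\nu$ sets the RNA timescale. We normalize the output and the transcription rate by

$$y_i=\delta p_i/\alpha_i,\qquad r_i=\delta\hat r_i/(\alpha_i\beta_i).$$

Transcriptional regulation prescribes $r=G(y)$, and each controller tries to enforce $y_i=r_i$. The intended operating point is therefore a solution of $\theta=G(\theta)$. We call $\Theta=\sum_i\theta_i$ the total load.

With $S=\sum_i d_i$, we have

$$\frac{d}{dt}\sum_iy_i=\delta\Big(\frac{S}{1+S}-\sum_iy_i\Big).\tag{2}$$

Hence no tuning can bring $y$ arbitrarily close to $\theta$ if $\Theta>1$. Proposition 1 of [1] gives NDD when $G$ is acyclic and

$$\sum_{j\ne i}\frac{\theta_j}{1-\theta_j}<1\quad\text{for all } i.\tag{3}$$

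Condition (3) rejects feasible loads such as $\theta=(0.6,0.1,0.1)$. Acyclicity excludes every circuit with a regulatory loop, including the toggle switch. We address both limitations.

## III. Problem formulation

**Notations:** For vectors, $|\cdot|$ is the $\infty$-norm, and inequalities and quotients are componentwise. For a matrix $J$, $|J|$ is the entrywise absolute value and $\operatorname{spr}J$ is the spectral radius.

Each scalar signal takes values in a fixed closed interval, possibly unbounded. A *box* is a nonempty compact product of intervals, called its *sides*. For a set $A$, we write $|A|=\sup_{a\in A}|a|$, and $A^{\sigma}$ is its closed $\sigma$-neighborhood within the signal set. The smallest box containing $F(A)$ is $[F](A)$. The *limit box* of a bounded signal $v$ is

$$\langle v\rangle=\prod_j\big[\liminf_{t\to\infty} v_j(t),\ \limsup_{t\to\infty} v_j(t)\big].$$

The supremum of an empty set of errors is zero. ▽

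The network has $N$ subsystems

$$\dot x_i=f_i(x_i,u_i;\varepsilon_i),\qquad y_i=l_i(x_i),\qquad d_i=\rho_i(x_i,u_i;\varepsilon_i).\tag{4}$$

The input $u_i=(r_i,w_i)$ consists of a scalar reference and a scalar disturbance, and the output is $q_i=(y_i,d_i)$. All maps are locally Lipschitz. The state evolves in a forward invariant product of closed intervals.

The *perturbed network* $\mathcal N$ is closed by

$$r=G(y),\qquad w=\Delta(d),$$

where $G$ and $\Delta$ are globally Lipschitz. We abbreviate this as $u=F(q)$. The *nominal network* $\mathcal N_0$ has $\Delta\equiv0$.

Fix a box $\bar{\mathcal R}$ of references and a target output $y^*$. A solution on $[0,\infty)$ is *admissible* if $u$ is bounded and $\langle r\rangle\subseteq\bar{\mathcal R}$. The second requirement is automatic if $G$ takes values in $\bar{\mathcal R}$.

**Assumption 1** (Stability). For each constant $u_i$, system (4) has a globally asymptotically stable (GAS) equilibrium $\varphi_i(u_i;\varepsilon_i)$, continuous in $u_i$. ▽

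**Assumption 2** (Attenuation). There are continuous functions $H_i$, and functions $\omega_i(\varepsilon_i)$ that tend to zero with $\varepsilon_i$, such that $h_i=l_i\circ\varphi_i$ satisfies

$$|h_i(r_i,w_i;\varepsilon_i)-H_i(r_i)|\le\omega_i(\varepsilon_i)(1+|w_i|)\quad\text{for } r_i\in\bar{\mathcal R}_i.$$

Moreover, $r^*:=G(y^*)\in\bar{\mathcal R}$ and $H(r^*)=y^*$. ▽

**Definition 1** (NDD, after [1]). The network has the $\mu$-NDD property if

$$\limsup_{t\to\infty}|y(t;\varepsilon,\Delta)-y(t;\varepsilon,0)|\le\mu$$

for every initial condition from which both solutions are admissible. ▽

**Problem Statement.** Without restricting the topology or signs of $G$ and $\Delta$, determine when the static gains of the network guarantee $\mu$-NDD with $\mu\to0$ as $\varepsilon\to0$. ▽

## IV. Network disturbance decoupling with monotone subsystems

### A. Technical background: monotone systems

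A system is *monotone* if, for some orthant orders on inputs and states, ordered initial states and ordered inputs produce ordered solutions.

An input box $U_i=R_i\times W_i$ has a least corner $u_i^-$ and a greatest corner $u_i^+$ in the input order. Let $X_i(U_i)$ be the order interval between $\varphi_i(u_i^-)$ and $\varphi_i(u_i^+)$. The *static gains* of the subsystem are the intervals

$$Y_i(U_i)=l_i(X_i(U_i)),\qquad D_i(U_i)=\rho_i(X_i(U_i)\times U_i).$$

For $B=R\times W=\prod_iU_i$, we denote their products by $Y(B)$ and $D(B)$, and put $Q(B)=Y(B)\times D(B)$. These maps depend on $\varepsilon$. They preserve inclusion and are continuous in the endpoints of $B$, and so is $[F]$.

**Lemma 1** ([4], [5]). Consider a monotone system satisfying Assumption 1. The set $X_i(U_i)$ is forward invariant under inputs with values in $U_i$. For every bounded input, $\langle x_i\rangle\subseteq X_i(\langle u_i\rangle)$. ▽

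Consequently $\langle q\rangle\subseteq Q(\langle u\rangle)$. This inclusion describes what the static gains say about a network.

**Definition 2.** Let $\eta\ge0$. An *$\eta$-realization* of $\mathcal N$ is a system with signals $(u,q)$ such that, along each admissible solution, $q$ is bounded and

$$\langle q\rangle\subseteq Q(\langle u\rangle)^\eta,\qquad \langle u\rangle\subseteq\big([F](\langle q\rangle^\eta)\big)^\eta.\tag{5}$$

The *worst-case error* is

$$\mathfrak e(\varepsilon)=\sup_{\mathbf B}\ \inf_{\eta>0}\ \sup\ \limsup_{t\to\infty}|y(t)-y^*|.$$

Here $\mathbf B$ ranges over boxes, and the inner supremum is over admissible solutions of $\eta$-realizations with $\langle u\rangle\subseteq\mathbf B$. We write $\mathfrak e_0$ for the same quantity for $\mathcal N_0$. *Robust NDD* holds along a family $\varepsilon\to0$ if $\mathfrak e$ and $\mathfrak e_0$ tend to zero. ▽

By Lemma 1, a network of monotone subsystems is a 0-realization of itself. It remains one if each argument of each $G_i$ and $\Delta_i$ has its own bounded time-varying delay. It also remains one if $\Delta$ is replaced by a monotone dynamical system that satisfies Assumption 1, has outputs that are monotone functions of its state, and has static characteristic $\Delta$.

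For the lower bound we need only one kind of realization. An *$\eta$-lag* is a chain of first-order filters

$$\dot\xi_1=a(v-\xi_1),\qquad\dot\xi_k=a(\xi_{k-1}-\xi_k),\quad 2\le k\le n,$$

with $a>0$ and output $\chi(\xi)$. The map $\chi$ is Lipschitz, is nondecreasing in each argument, and satisfies $|\chi(s,\dots,s)-s|\le\eta$. The output is saturated to the interval of the signal on which the lag is placed.

Thus an $\eta$-lag is a time-invariant monotone system whose static characteristic is within $\eta$ of the identity. Its output has limit box in $\langle v\rangle^\eta$. Placing $\eta$-lags on all $4N$ signals of $\mathcal N$ therefore gives an $\eta$-realization.

**Lemma 2** (Waveform shaping). Let $v$ be continuous and $b$ be Lipschitz, both $T$-periodic, with

$$\min v-\eta<b(t)<\max v+\eta\quad\text{for all } t.$$

Suppose that $b$ is constant or that $T$ is the least period of $v$. Then some $\eta$-lag has a $T$-periodic solution with input $v$ and output $b$. ▽

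The proof is in Appendix A.

### B. Conditions on subsystems and interaction maps

**Assumption 3** (Monotonicity). Each subsystem is monotone. Each of $l_i$ and $\rho_i(\cdot,u_i)$ is nondecreasing or nonincreasing in the state order. ▽

Under this assumption, $Y_i(U_i)=h_i(U_i)$. The next two assumptions are needed only for Theorem 2.

**Assumption 4** (Sensitivity). There are numbers $\Lambda_i(\varepsilon_i)\ge0$ such that, for all compact intervals $R_i\subseteq\bar{\mathcal R}_i$ and $W_i$,

$$D_i(R_i\times W_i)\subseteq D_i(\{r_i^*\}\times W_i)^{\sigma_i},\qquad \sigma_i=\Lambda_i|R_i-r_i^*|.\quad ▽$$

With the references frozen at $r^*$, the unintended loop acts on boxes through

$$\mathcal S_\sigma(W)=[\Delta]\big(D(\{r^*\}\times W)^\sigma\big).$$

**Assumption 5** (Unintended loop). There is a constant $C$, independent of $\varepsilon$ and of $\sigma\ge0$, such that $W\subseteq\mathcal S_\sigma(W)$ implies $|W|\le C(1+\sigma)$. ▽

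For cooperative $\Delta$, the map $\mathcal S_0$ is the discrete-time system of [1, Theorem 1]. The Lyapunov hypothesis imposed there implies Assumption 5.

**Lemma 3.** Identify a box with its vector of endpoints. Suppose there are a function $V$ and positive constants $k_0,\dots,k_4$, the constants being independent of $\varepsilon$, such that

$$
\begin{gathered}
k_1|W|^2\le V(W)\le k_2|W|^2,\\
|V(W)-V(W')|\le k_3|W-W'|\,(|W|+|W'|),\\
V(\mathcal S_0(W))\le V(W)-k_4|W|^2\quad\text{for }|W|\ge k_0 .
\end{gathered}
$$

Then Assumption 5 holds. ▽

The proof is in Appendix B.

### C. NDD for networks composed of monotone subsystems

We call a box $B=R\times W$ *self-sustaining* if

$$R\subseteq\bar{\mathcal R}\quad\text{and}\quad B\subseteq[F](Q(B)).$$

Define

$$E(\varepsilon)=\sup\{|Y(B)-y^*|:\ B\text{ is self-sustaining}\},$$

and let $E_0(\varepsilon)$ be the same quantity for $\Delta\equiv0$. Both depend only on static data.

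**Theorem 1.** Under Assumptions 1 and 3,

$$\mathfrak e(\varepsilon)=E(\varepsilon),\qquad\mathfrak e_0(\varepsilon)=E_0(\varepsilon).$$

Hence robust NDD holds if and only if $E$ and $E_0$ tend to zero, and $\mathcal N$ has the $\mu$-NDD property whenever $\mu\ge E+E_0$.

Moreover, let $B$ be self-sustaining and let $\eta>0$. One can place $\eta$-lags on the signals of $\mathcal N$ so that the resulting autonomous network has a periodic solution with $u(t)\in B$, along which every $y_i$ comes within $\eta$ of both ends of $Y_i(U_i)$. ▽

*Proof.* *Upper bound.* Fix $\mathbf B$ and let $\eta_k\to0$. Take admissible solutions of $\eta_k$-realizations whose input limit boxes $B_k$ lie in $\mathbf B$. By (5),

$$B_k\subseteq\big([F](Q(B_k)^{2\eta_k})\big)^{\eta_k},$$

and the $k$th error is at most $|Y(B_k)-y^*|+\eta_k$. Every subsequence of $(B_k)$ has a convergent subsequence, whose limit is self-sustaining by continuity. Thus $\mathfrak e\le E$.

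*Lower bound.* It suffices to prove the last assertion. We prescribe periodic signals first and then build lags that connect them. Choose $0<\zeta<\eta$ such that every side of $Q(B)$ is either a point or longer than $4\zeta$.

*Step 1: subsystem signals.* By Assumption 3, each end of $Y_i(U_i)$ and $D_i(U_i)$ is attained at the state $\varphi_i(u_i^-)$ or $\varphi_i(u_i^+)$, together with some input $u'\in U_i$.

Let $T=6\tau$ and $0<\tau'<\tau/2$. Choose a continuous, piecewise linear, $T$-periodic input with values in $U_i$ as follows. It equals $u_i^+$ on $[0,\tau]$ and $u_i^-$ on $[\tau+\tau',T-\tau']$. In each of the two remaining short intervals, it visits all of the finitely many points $u'$. By Lemma 1 and Brouwer's theorem, the subsystem has a $T$-periodic solution in $X_i(U_i)$.

A GAS equilibrium attracts compact sets uniformly. So, for large $\tau$ and independently of $\tau'$, the state is close to $\varphi_i(u_i^+)$ at time $\tau$, and close to $\varphi_i(u_i^-)$ throughout $I=[5\tau/2,T-\tau']$. For small $\tau'$, the state moves little during the short intervals. We can therefore fix $\tau$ and $\tau'$, common to all subsystems, so that each scalar output

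- stays in its side of $Q(B)$ and comes within $\zeta$ of both ends;
- stays within $\zeta$ of a constant on $I$, whose length exceeds $T/2$.

An output with a period $T/k$, $k\ge2$, takes all its values on $I$, so its range has length at most $2\zeta$. Hence every output whose side is not a point has least period $T$.

*Step 2: output lags.* Choose a continuous, piecewise linear, $T$-periodic curve $\tilde q(t)$ in $Q(B)$ that is constant on an interval longer than $T/2$. Let it pass through a maximizer and a minimizer over $Q(B)$ of each component of $F$. Lemma 2 gives $\eta$-lags that turn each component of $q$ into the corresponding component of $\tilde q$. For a side that is a point, we use the constant case of that lemma.

*Step 3: input lags.* Each component of $F(\tilde q(t))$ sweeps its whole side of $[F](Q(B))$, which contains the corresponding side of $B$. If this component is constant, so is the corresponding component of $u$. Otherwise it has least period $T$, because it is constant on more than half a period. Lemma 2 gives $\eta$-lags that turn $F(\tilde q)$ into $u$.

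The output of a lag depends only on its state, so the closed loop is a locally Lipschitz autonomous ODE. The periodic signals constructed above solve it. ∎

**Remark 1.** Suppose that $\rho_i$ depends only on $x_i$, as in [1, Theorem 1]. Then a subsystem together with its four lags is again monotone, and its static characteristics tend to the original ones on compact sets as $\eta\to0$. The worst case is thus approached by time-invariant monotone subsystems, coupled through the original maps $G$ and $\Delta$. ▽

We now give conditions under which $E$ and $E_0$ tend to zero. Let $\omega$ and $\Lambda$ be the vectors with entries $\omega_i(\varepsilon_i)$ and $\Lambda_i(\varepsilon_i)$.

**Theorem 2.** Let Assumptions 1–5 hold.

(a) Suppose that $\Lambda$ is bounded uniformly in $\varepsilon$, and that $\{r^*\}$ is the only box $R\subseteq\bar{\mathcal R}$ with

$$R\subseteq[G](H(R)).\tag{6}$$

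Then robust NDD holds as $|\varepsilon|\to0$, with no constraint on the relative sizes of the $\varepsilon_i$.

(b) Suppose that nonnegative matrices $K$ and $L=\operatorname{diag}(L_i)$ satisfy $\operatorname{spr}(KL)<1$ and

$$|G_i(y)-r_i^*|\le\sum_jK_{ij}|y_j-y_j^*|,\qquad |H_i(r_i)-y_i^*|\le L_i|r_i-r_i^*|$$

for all $y$ and all $r\in\bar{\mathcal R}$. If

$$C\Lambda^\top(I-KL)^{-1}K\omega\le\gamma<1,\tag{7}$$

then

$$\max\{E,E_0\}\le\frac{1+C}{1-\gamma}\,\big|(I-LK)^{-1}\omega\big| .$$

Thus robust NDD holds along every family $\varepsilon\to0$ that satisfies (7) with a fixed $\gamma$. ▽

*Proof.* Let $B=R\times W$ be self-sustaining, and put $a_i=|R_i-r_i^*|$. Assumption 4 gives $W\subseteq\mathcal S_\sigma(W)$ with $\sigma=\Lambda^\top a$. By Assumptions 5 and 2,

$$|W|\le C(1+\Lambda^\top a),\qquad Y_i(U_i)\subseteq H_i(R_i)^{\omega_i(1+|W|)}.\tag{8}$$

These relations also hold for the nominal network, where $W=\{0\}$.

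(a) Since $\Lambda$ and $\bar{\mathcal R}$ are bounded, $|W|$ is bounded uniformly in $\varepsilon$. Hence $R\subseteq[G](H(R)^{o(1)})$, uniformly over self-sustaining boxes. Every limit of such boxes $R$ as $\varepsilon\to0$ satisfies (6), and so equals $\{r^*\}$. By compactness and (8), $|Y(B)-y^*|\to0$ uniformly.

(b) Put $b_i=|Y_i(U_i)-y_i^*|$. Then $a\le Kb$ and $b\le La+\omega(1+|W|)$. The matrices $(I-KL)^{-1}$ and $(I-LK)^{-1}$ are nonnegative, so

$$a\le(1+|W|)(I-KL)^{-1}K\omega,\qquad b\le(1+|W|)(I-LK)^{-1}\omega .$$

The first inequality, together with (7) and (8), gives $1+|W|\le(1+C)/(1-\gamma)$. The second then gives the claim. ∎

**Remark 2** (Relation to [1]). Under the hypotheses of [1, Theorem 1], $K$ is strictly lower triangular. The Lipschitz conditions there supply $L$ and $\Lambda$, and Lemma 3 supplies $C$. The left side of (7) is then a fixed linear combination of the products $\Lambda_i(\varepsilon_i)\omega_j(\varepsilon_j)$ with $j<i$. It becomes small when $\varepsilon_N,\dots,\varepsilon_1$ are chosen small in turn, so (b) recovers that theorem.

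In this comparison we make explicit three hypotheses that its proof uses: the Lyapunov constants do not depend on $\varepsilon$, the maps $l_i$ are monotone in the state order, and $\langle r\rangle\subseteq\bar{\mathcal R}$. ▽

**Example 1** (Admissibility cannot be dropped). Let $\psi$ and $g$ be smooth, bounded and nondecreasing. Assume $\psi'\le1$, $\psi(s)=s$ on $[0,3]$, $g=0$ on $(-\infty,1]$, and $g(3)=1$. For $w\ge0$, consider

$$
\begin{aligned}
\dot y_1&=\varepsilon_1w_1-y_1,&\dot d_1&=\psi(\varepsilon_1w_1)/\varepsilon_1-d_1,\\
\dot y_2&=r_2-y_2,&\dot d_2&=g(r_2)w_2-d_2,
\end{aligned}
$$

with $r=(0,y_1)$, $w=(d_2,d_1)$, $\bar{\mathcal R}=[-1,1]^2$ and $y^*=0$. All solutions are bounded, $\Lambda=0$, and Lemma 3 applies with $V=2|W_1|^2+|W_2|^2$. Yet $y_1=y_2=3$, $d_1=d_2=3/\varepsilon_1$ is an equilibrium for every $\varepsilon$. ▽

**Remark 3.** The condition on (6) cannot be weakened. If it fails, take the subsystems $\dot y_i=H_i(r_i)-y_i$ with monotone Lipschitz $H_i$, and $\Delta\equiv0$. Then $E$ is a positive constant, and Theorem 1 rules out robust NDD.

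If $G\circ H$ is nondecreasing and maps $\bar{\mathcal R}$ into itself, the condition says only that $r^*$ is the unique fixed point in $\bar{\mathcal R}$. Indeed, under iteration of $G\circ H$, the upper corner of a box satisfying (6) increases to a fixed point, and the lower corner decreases to one. No slope bound is needed in this case. ▽

## V. Network disturbance decoupling with two-timescale non-monotone subsystems

### A. Two-timescale subsystem setup

Fix $\varepsilon$ and consider locally Lipschitz subsystems

$$\dot x_i=f_i(x_i,z_i,u_i),\quad\nu\dot z_i=g_i(x_i,z_i,u_i),\quad y_i=l_i(x_i),\quad d_i=\rho_i(x_i,z_i).\tag{9}$$

**Assumption 6** (Reduction). For frozen $(x_i,u_i)$, the fast equation has a GAS equilibrium $\Gamma_i(x_i,u_i)$, and $\Gamma_i$ is locally Lipschitz. The reduced subsystem, obtained by substituting $z_i=\Gamma_i$, satisfies Assumptions 1 and 3. ▽

**Assumption 7** (Uniform bounds). Along every solution of the perturbed and nominal networks, $(x,z,u)$ eventually stays in a compact set $\mathcal K$. The components of $u_i$ that enter $g_i$ are eventually Lipschitz in time. The set $\mathcal K$ and the Lipschitz constant do not depend on $\nu$ or on the solution. ▽

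**Lemma 4.** Under Assumptions 6 and 7, for each $\eta>0$ and all small $\nu$, the network of subsystems (9) is an $\eta$-realization of the reduced network. ▽

This is a version of [1, Lemma 6] in which the state bound is assumed. Appendix C gives a direct proof.

### B. NDD for networks composed of two-timescale subsystems

**Theorem 3.** Let Assumptions 6 and 7 hold, and compute $E$ and $E_0$ from the reduced network. For every $\mu>E(\varepsilon)+E_0(\varepsilon)$, there is $\nu^*(\mu,\varepsilon)>0$ such that the network of subsystems (9) has the $\mu$-NDD property for $0<\nu\le\nu^*$. ▽

*Proof.* All input limit boxes lie in one box $\mathbf B$ determined by $\mathcal K$. Put $\mu'=(\mu-E-E_0)/2$. By Theorem 1, there is $\eta>0$ such that the corresponding admissible solutions of $\eta$-realizations have errors at most $E+\mu'$ and $E_0+\mu'$. Apply Lemma 4 and the triangle inequality. ∎

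## VI. Motivating example revisited

Let $N\ge2$, and let $G:\mathbb R_{\ge0}^N\to\mathbb R^N_{\ge0}$ be bounded and Lipschitz. Let $y^*=\theta=G(\theta)$ with $0<\theta_i<1$, and let $\bar{\mathcal R}$ contain the range of $G$. We estimate $E$ directly, so Assumptions 2, 4 and 5 are not needed. Put

$$c_i=\frac{\varepsilon_i\delta^2\kappa_i}{\alpha_i\beta_i},\qquad e_i=\frac{\varepsilon_i\delta}{\lambda_i\kappa_i},\qquad\pi(s)=\frac{s}{1-s}.$$

The ratio $e_i/c_i$ does not depend on $\varepsilon$.

### A. Verification of the assumptions

We drop the index $i$. In the fast equations of (1), $m-s$ obeys a stable linear equation. Given $m-s$, the right side of the equation for $m$ is strictly decreasing in $m$ on the nonnegative quadrant. The fast equilibrium is therefore GAS. Eliminating $s$ shows that its demand $d=\bar d(y,r)$ is the nonnegative solution of

$$r-cd=\frac{yd}{d+e}.\tag{10}$$

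This function is smooth, increasing in $r$ and nonincreasing in $y$. The reduced subsystem is

$$\dot y=\delta\Big(\frac{\bar d}{1+\bar d+w}-y\Big).$$

Its right side is strictly decreasing in $y$, nonnegative at $y=0$ and negative at $y=1$. It is also nondecreasing in $r$ and nonincreasing in $w$. Thus Assumption 6 holds.

In (1), $\limsup y\le1$ and $r$ is bounded. Dropping the sequestration terms gives ultimate bounds on $m$ and $s$ that do not depend on $\nu$. Only $r=G(y)$ enters the fast equations, and eventually $|\dot y|\le2\delta$. Thus Assumption 7 holds, and *every* solution is admissible.

At an equilibrium of the reduced subsystem we have $y\le d$. Together with (10), this gives

$$d=\pi(y)(1+w),\qquad 0\le y-r+cd\le e.\tag{11}$$

For an input box $[r^-,r^+]\times[w^-,w^+]$, the ends of the static gains are

$$y^-=\varphi(r^-,w^+),\quad y^+=\varphi(r^+,w^-),\quad d^-=\bar d(y^+,r^-),\quad d^+=\bar d(y^-,r^+).$$

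Let $a=r^+-r^-$, and let $d^0=\bar d(y^-,r^-)$ be the equilibrium demand at $(r^-,w^+)$. Subtracting two instances of (10) gives

$$c(d^+-d^0)=a-y^-\Big(\frac{d^+}{d^++e}-\frac{d^0}{d^0+e}\Big).$$

The bracket lies between $0$ and $e/(d^0+e)$, and $y^-\le d^0$. Hence

$$a-e\le c(d^+-d^0)\le a.\tag{12}$$

### B. Application of Theorems 1 and 3

Define the *competition matrix* $M$ by $M_{ii}=0$ and $M_{ij}=\pi(\theta_i)$ for $j\ne i$. For any matrix $K$, put $K^c_{ij}=K_{ij}c_j/c_i$.

**Proposition 1** (Global decoupling). Suppose that

$$|G_i(y)-G_i(y')|\le\sum_jK_{ij}|y_j-y_j'|\quad\text{for all }y,y'.$$

(i) Let $\varepsilon\to0$ subject to $(M+K^c)v\le\gamma v$, for fixed $v>0$ and $\gamma<1$. Then $E,E_0=O(|\varepsilon|)$. When the ratios $\varepsilon_i/\varepsilon_j$ are fixed, this hypothesis is equivalent to

$$\operatorname{spr}(M+K^c)<1.\tag{13}$$

(ii) If $G$ is constant and $\Theta=1$, then $E,E_0=O(\sqrt{|\varepsilon|})$.

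In both cases, for every $\mu>0$, circuit (1) has the $\mu$-NDD property for all initial conditions once $\varepsilon$, and then $\nu$, are small enough. ▽

*Proof.* Take a self-sustaining box of the perturbed or the nominal network. Enlarge its reference sides minimally so that they contain $\theta$, and use the notation of Section VI-A for the enlarged box. The gains preserve inclusion, so $w_i^+\le\sum_{j\ne i}d_j^+$.

(i) Let $Y'$ be the smallest box containing $\theta$ and $[y^-,y^+]$, and let $b$ be its vector of side lengths. The enlarged reference box lies in $[G](Y')$, so $a\le Kb$.

Put $x=d^0+a/c$. By (11), $Y_i'\subseteq[r_i^--c_id_i^0,\ r_i^++e_i]$. Therefore

$$b_i\le c_ix_i+e_i,\qquad a/c\le K^c(x+e/c).$$

By (12), $d^+\le x$. By (11), $y_i^-\le r_i^-+e_i\le\theta_i+e_i$. Therefore

$$d_i^0\le\pi(\theta_i+e_i)\Big(1+\sum_{j\ne i}x_j\Big).$$

The hypothesis keeps $K^c$ bounded. Adding the bounds on $d^0$ and $a/c$ gives

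$$x\le\big(M+K^c+O(|\varepsilon|)\big)x+O(1).$$

Taking the norm $\max_i x_i/v_i$ shows that $x=O(1)$. Thus $b=O(|\varepsilon|)$, and $|b|$ bounds the error.

(ii) Here $a=0$ and $d^+=d^0$. Put $S=\sum_id_i^0$ and $P=\sum_ic_id_i^0$. Since $w_i^+\le S-d_i^0$, (11) gives

$$\frac{S}{1+S}\le\sum_iy_i^-\le1-P+\sum_ie_i.$$

So $P\le(1+S)^{-1}+\sum_ie_i$. Since also $P\le|c|S$, we get $P\le\sqrt{|c|}+\sum_ie_i$. By (11), the error is at most $P+|e|$.

The last assertion follows from Theorem 3. ∎

The next result shows that the local form of (13) is the threshold. It applies at each operating point separately, so the circuit may be multistable.

**Proposition 2** (Local threshold for the reduced circuit). Let $G$ be $C^1$ near $\theta$, with Jacobian $J$ at $\theta$. Let $\varepsilon\to0$ with fixed ratios, and put $\varrho=\operatorname{spr}(M+|J|^c)$.

(i) If $\varrho<1$, then $\theta$ has an $\varepsilon$-independent neighborhood that is forward invariant for the perturbed and nominal reduced circuits when $\varepsilon$ is small. Their solutions starting there satisfy $\limsup_{t\to\infty}|y-\theta|=O(|\varepsilon|)$.

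(ii) If $\varrho>1$, $\Theta<1$ and $I-J$ is invertible, then $\liminf_{\varepsilon\to0}E(\varepsilon)>0$. Hence robust NDD fails. ▽

The proof is in Appendix D.

### C. Example: networks without feedback loops

We have

$$(M\theta)_i=\theta_i\,\frac{\Theta-\theta_i}{1-\theta_i},$$

so $M\theta<\theta$ exactly when $\Theta<1$. For acyclic $G$, the matrix $K$ is strictly lower triangular. Then $K^c$ is small whenever $\varepsilon_j/\varepsilon_i\le\gamma_0$ for all $j<i$, where $\gamma_0$ is a small constant. Proposition 1(i), with $v=\theta$, therefore replaces (3) by $\Theta<1$. By (2), the bound 1 cannot be raised.

For constant references, the nominal outputs approach $\theta$ by (11). Proposition 1 and (2) then show that NDD with arbitrarily small $\mu$ is achievable if and only if $\Theta\le1$. At $\Theta=1$, (2) forces the equilibrium demand $S$ to diverge as $\varepsilon\to0$. This case is out of reach of any criterion that, like the one in [1], bounds $w$ uniformly in $\varepsilon$.

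### D. Example: networks with feedback loops

Let two genes regulate each other, with either sign, through functions with Lipschitz constants $k_1,k_2>0$. Then

$$\operatorname{spr}(M+K^c)^2=\Big(\pi(\theta_1)+k_1\frac{c_2}{c_1}\Big)\Big(\pi(\theta_2)+k_2\frac{c_1}{c_2}\Big).$$

Minimizing over $c_2/c_1$ shows that (13) can be met exactly when

$$\sqrt{k_1k_2}+\sqrt{\frac{\theta_1\theta_2}{(1-\theta_1)(1-\theta_2)}}<1 .$$

The first term is the mean gain of the prescribed loop, and the second is the mean gain of the competition loop. For a ring of $N$ identical, identically tuned genes with slope bound $k$ and load $\theta_0$ each, (13) reads $k+(N-1)\pi(\theta_0)<1$.

Finally, consider the toggle switch $G(y)=(g(y_2),g(y_1))$ with $g(s)=0.5/(1+(5s)^4)$, and take $c_1=c_2$. At the operating point $\theta\approx(0.500,0.0125)$, the slopes have magnitudes about $0.0024$ and $0.097$, which gives $\varrho\approx0.33$. The mirror operating point has the same value. By Proposition 2(i), one tuning protects both memory states of the reduced circuit.

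## VII. Discussion and future work

For monotone subsystems with monotone outputs, the self-sustaining boxes determine exactly what static gains can guarantee about admissible trajectories. This makes it possible to certify NDD with prescribed feedback loops, and with unintended interactions that are dynamic or of mixed sign. In sRNA-regulated circuits, regulation and ribosome competition enter the resulting condition as two additive gain matrices.

The necessity statements in Theorem 1 and Proposition 2(ii) concern the worst case. A particular circuit with known dynamics may decouple although $E$ does not tend to zero, and characterizing such circuits remains open. We have also not treated the boundary case $\varrho=1$ for nonconstant $G$, or networks whose intended behavior is an oscillation.

## VIII. Appendix

### A. Proof of Lemma 2

The periodic solution of the chain is $\xi_k(t)=\int_0^\infty v(t-s)g_k(s)\,ds$, where $g_k$ is the gamma density with mean $k/a$ and variance $k/a^2$. As $a\to\infty$, the difference $\xi_k(t)-v(t-k/a)$ tends to zero uniformly in $t$ and in $k\le\lceil aT\rceil$. The points $k/a$ become dense modulo $T$. We can therefore fix $a$ so that, for every $n\ge\lceil aT\rceil$ and every $t$,

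$$\min_{k\le n}\xi_k(t)-\eta\le b(t)\le\max_{k\le n}\xi_k(t)+\eta .$$

It now suffices to find a nondecreasing Lipschitz map $\chi_0$ with $\chi_0(\xi(t))=b(t)$. Indeed,

$$\chi(\xi)=\operatorname{median}\{\min_k\xi_k-\eta,\ \chi_0(\xi),\ \max_k\xi_k+\eta\}$$

then has all the required properties. If $b$ is constant, take $\chi_0=b$. From now on, $T$ is the least period of $v$.

**Claim.** If $t'\not\equiv t\pmod T$, then $\xi_k(t')>\xi_k(t)$ for some $k$. For each $t$, the numbers $\dot\xi_k(t)$ take both strict signs as $k$ varies.

Let $\Omega$ be the fundamental angular frequency, let $v_j$ be the Fourier coefficients of $v$, and put $z_j=a/(a+\mathrm ij\Omega)$. For $k\ge3$, each of $\xi_k(t')-\xi_k(t)$ and $\pm\dot\xi_k(t)$ is an absolutely convergent series $2\operatorname{Re}\sum_{j\ge1}\gamma_jz_j^k$, where respectively

$$\gamma_j=v_j(\mathrm e^{\mathrm ij\Omega t'}-\mathrm e^{\mathrm ij\Omega t}),\qquad \gamma_j=\pm\mathrm ij\Omega v_j\mathrm e^{\mathrm ij\Omega t}.$$

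The $\gamma_j$ do not all vanish, since otherwise $t'-t$ would be a period of $v$, or $v$ would be constant. Let $j$ be the first index with $\gamma_j\ne0$. Since $|z_j|$ is strictly decreasing in $j$, the series equals

$$2|\gamma_j||z_j|^k\big(\cos(\arg\gamma_j+k\arg z_j)+o(1)\big)\quad\text{as }k\to\infty.$$

The angle $\arg z_j$ is nonzero and smaller in magnitude than a right angle. So the cosine is at least $1/\sqrt2$ for infinitely many $k$. This proves the claim.

Cover the circle $\mathbb R/T\mathbb Z$ by finitely many open arcs, on each of which one $\dot\xi_k$ is uniformly positive and another is uniformly negative. The pairs $(t,t')$ that lie in no common arc form a compact set. By the claim, finitely many of the open sets $\{\xi_k(t')>\xi_k(t)\}$ cover it. Hence there are $n\ge\lceil aT\rceil$ and $\kappa>0$ such that

$$\max_{k\le n}\big(\xi_k(t')-\xi_k(t)\big)\ge\kappa\operatorname{dist}(t,t')\quad\text{for all }t,t'.$$

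Let $\ell=\operatorname{Lip}(b)/\kappa$, and for $x\in\mathbb R^n$ define

$$\chi_0(x)=\max_{t'}\Big[b(t')-\ell\max_{k\le n}\big(\xi_k(t')-x_k\big)\Big].$$

This map is Lipschitz and nondecreasing. At $x=\xi(t)$, the bracket is at most $b(t)$, with equality for $t'=t$. ∎

### B. Proof of Lemma 3

We may assume $k_4<k_2$. We may also assume that the disturbance set contains a point of norm $k_0$, since otherwise it is bounded by $k_0$ and there is nothing to prove.

The function $\sqrt V$ is Lipschitz with constant $k_3/\sqrt{k_1}$. For $|W|\ge k_0$, the map $\mathcal S_0$ contracts $\sqrt V$ by the factor $\gamma=\sqrt{1-k_4/k_2}$. A box of smaller norm lies in a box of norm $k_0$, so its image under $\mathcal S_0$ is uniformly bounded. Since $\Delta$ is Lipschitz, there is a constant $k$, independent of $\varepsilon$, such that

$$\sqrt{V(\mathcal S_\sigma(W))}\le\gamma\sqrt{V(W)}+k(1+\sigma)\quad\text{for all }W,\sigma.$$

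If $W\subseteq\mathcal S_\sigma(W)$, then $W\subseteq\mathcal S_\sigma^n(W)$ for all $n$. Letting $n\to\infty$ gives

$$|W|\le \frac{k(1+\sigma)}{(1-\gamma)\sqrt{k_1}}.\qquad ∎$$

### C. Proof of Lemma 4

We consider one subsystem and large times. Fix $\zeta>0$.

*Fast variable.* Let $p$ consist of $x$ and the inputs that enter $g$. By Assumption 7, $p$ is Lipschitz in time, uniformly in $\nu$.

For each $p_0$ in the projection of $\mathcal K$, choose a fast time $\tau(p_0)$ at which the flow frozen at $p_0$ has brought the $z$-projection of $\mathcal K$ within $\zeta/2$ of $\Gamma(p_0)$. By continuous dependence, there is a ball about $p_0$ with the following property: if $p$ stays in it during $[t-\nu\tau(p_0),t]$, then $|z(t)-\Gamma(p(t))|\le\zeta$.

Finitely many of the concentric balls of half the radius cover the projection. For small $\nu$, $p$ moves less than the least half-radius during any of the corresponding time windows. Hence eventually $|z-\Gamma|\le\zeta$.

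*Slow variable.* It follows that $\dot x$ and $d$ differ from their reduced expressions by $O(\zeta)$. Fix $\eta'>0$, and place a finite grid on a box containing the $u$-projection of $\mathcal K$. If the grid is fine enough, every input eventually stays in a box $U$ with corners on the grid such that $X(U)\subseteq X(\langle u\rangle)^{\eta'}$.

Consider reduced solutions that start in the $x$-projection of $\mathcal K$ and have inputs in $U$. They lie between the solutions for the two corner inputs. They therefore stay in a compact set, and are within $\eta'$ of $X(U)$ after some time $\tau$. There are finitely many boxes $U$, so one $\tau$ serves for all of them, independently of $\zeta$.

Gronwall's inequality on $[t-\tau,t]$ now gives $\langle x\rangle\subseteq X(\langle u\rangle)^{3\eta'}$ for small $\zeta$. Choosing $\eta'$, then $\zeta$, then $\nu$ small yields the first inclusion in (5). The second holds because $u=F(q)$. ∎

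### D. Proof of Proposition 2

Put $\hat M_{ij}=c_iM_{ij}/c_j$, which is constant when the ratios are fixed. The matrix $\hat M+|J|$ is irreducible and similar to $M+|J|^c$. Choose $z>0$ with $(\hat M+|J|)z=\varrho z$. In both parts we first fix a small size $\ell>0$ and then take $\varepsilon$ small.

*Part (i).* Write $J=J^+-J^-$ for the positive and negative parts of $J$. Choose $\sigma>0$ with $(I-|J|)z\ge\hat Mz+2\sigma\mathbf 1$. Since $|J|z<z$, the equations

$$b^+=J^+b^++J^-b^-+\sigma\mathbf 1,\qquad b^-=J^+b^-+J^-b^++\hat Mz+\sigma\mathbf 1$$

have a positive solution. Adding them gives $b^++b^-\le z$.

Let $Y_0=[\theta-\ell b^-,\theta+\ell b^+]$. For small $\ell$ and $y\in Y_0$, the reference $r=G(y)$ satisfies

$$\theta-\ell\big(b^--\hat Mz-\tfrac\sigma2\mathbf 1\big)\le r\le\theta+\ell\big(b^+-\tfrac\sigma2\mathbf 1\big).$$

Since $y_j\le1$, (10) gives

$$r_j-y_j\le c_jd_j\le\max\{c_j,\ r_j-y_j+e_j\}\le\ell z_j .$$

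On the $i$th upper face of $Y_0$, (11) gives $y_i>r_i+e_i\ge\varphi_i(r_i,w_i)$, so $\dot y_i<0$. On the $i$th lower face,

$$c_id_i\ge\ell(\hat Mz)_i+\ell\sigma/2>c_i\pi(\theta_i)(1+w_i).$$

There $d_i/(1+d_i+w_i)>\theta_i>y_i$, so $\dot y_i>0$. Both arguments also hold for $w=0$. Hence $Y_0$ is invariant for both circuits.

For small $\ell$, $G$ has a Lipschitz matrix on $Y_0$ that satisfies (13). Composing $G$ with the projection onto $Y_0$ makes this bound global and does not change the solutions in $Y_0$. Proposition 1(i) and Theorem 1 give the error bound.

*Part (ii).* We construct a self-sustaining box whose output sides do not shrink with $\varepsilon$. Fix $\theta'>\theta$ with $\Theta'=\sum_i\theta_i'<1$. Put

$$a=\frac{\ell}{\varrho}|J|z,\qquad w_i^-=\frac{\Theta'-\theta_i'}{1-\Theta'},\qquad w_i^+=\ell\sum_{j\ne i}\frac{z_j}{c_j}.$$

For small $\varepsilon$ we have $w^-<w^+$. Consider the boxes

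$$B=[r^-,r^-+a]\times[w^-,w^+],\qquad |r^--\theta|\le C_1\ell,$$

where $C_1$ is chosen below.

For small $\ell$ and $\varepsilon$, (11) gives $y^\pm\le\theta'$, and then $c_id_i^0=O(\ell)$. Hence $|Y(B)-r^-|\le C_0\ell$, where $C_0$ does not depend on $C_1$. In particular $y^-=\theta+O(\ell)$, and (11) gives

$$a_i+c_id_i^0=\ell z_i+\ell(1-1/\varrho)(\hat Mz)_i+O(\ell^2+|\varepsilon|).\tag{14}$$

The middle term is positive and dominates the remainder.

*Disturbance sides.* By (12) and (14), $d_i^+\ge\ell z_i/c_i$. Thus $\sum_{j\ne i}d_j^+\ge w_i^+$. Also,

$$d_j^-\le\bar d(y_j^+,r_j^+)\le\pi(\theta_j')(1+w_j^-)=\frac{\theta_j'}{1-\Theta'},$$

so $\sum_{j\ne i}d_j^-\le w_i^-$. Hence $[w^-,w^+]\subseteq[\Delta](D(B))$.

*Reference sides.* Since $w^-$ is fixed, (11) gives $y^+=r^++O(|\varepsilon|)$. By (11) and (14), $y^+-y^-\ge\ell z$. The $i$th side of $[G](Y(B))$ therefore has length at least

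$$\ell(|J|z)_i-o(\ell)=\varrho a_i-o(\ell).$$

Its length is thus at least $a_i$ for small $\ell$. This is trivially true when $a_i=0$.

It remains to align the lower ends. Let $\Psi(r^-)$ be the lower corner of $[G](Y(B))$, which is continuous in $r^-$. With $\|\cdot\|$ the induced norm, and for small $\ell$,

$$|\Psi(r^-)-\theta-J(r^--\theta)|\le(\|J\|C_0+1)\ell .$$

Take $C_1=\|(I-J)^{-1}\|(\|J\|C_0+1)$. The map

$$r^-\mapsto\theta+(I-J)^{-1}\big(\Psi(r^-)-\theta-J(r^--\theta)\big)$$

then sends the ball $|r^--\theta|\le C_1\ell$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(r^-)=r^-$. The corresponding box $B$ is self-sustaining, so $E(\varepsilon)\ge\ell|z|/2$ for all small $\varepsilon$. ∎

## References

[1] Y. Qian and D. Del Vecchio, "Robustness of networked systems to unintended interactions with application to engineered genetic circuits," arXiv:2009.04098; *IEEE Trans. Control Netw. Syst.*, 2021. Numbering follows the arXiv version.

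[2] Y. Qian and D. Del Vecchio, "Mitigation of ribosome competition through distributed sRNA feedback," *Proc. IEEE Conf. Decision and Control*, 2016.

[3] H.-H. Huang, Y. Qian, and D. Del Vecchio, "A quasi-integral controller for adaptation of genetic modules to variable ribosome demand," *Nat. Commun.*, vol. 9, 2018.

[4] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[5] D. Angeli, G. A. Enciso, and E. D. Sontag, "A small-gain result for orthant-monotone systems under mixed feedback," *Syst. Control Lett.*, vol. 68, 2014.

[6] G. A. Enciso, "A dichotomy for a class of cyclic delay systems," *Math. Biosci.*, vol. 208, 2007.

[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[8] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Autom. Control*, vol. 36, 1991.

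[9] S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "An ISS small gain theorem for general networks," *Math. Control Signals Syst.*, vol. 19, 2007.

[10] Y. Narter, N. Nolan, E. L. Peterman, K. E. Galloway, A. Pandey, E. D. Sontag, I. Incer, and D. Del Vecchio, "Guaranteeing system-level properties in genetic circuits with feedback," arXiv:2612.49234.

[11] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.
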